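\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Kv}{K_{\rm vco}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Gardner problem and optimal waveforms\\ for second-order type 2 phase-locked loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lock-in range of a second-order type 2 PLL with a multiplier phase detector is maximized over the waveforms of both signals. The baseband model is used, and the detector characteristic is assumed to be Lipschitz, with zero mean and two zeros per period. For all loop parameters, square waves are the only optimal waveforms of a given amplitude, and sinusoids are the only optimal waveforms of a given power. Thus the known exact formula for the triangular characteristic is a sharp upper bound for all such loops with signals of unit amplitude.
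\end{abstract}

\section{Introduction}

A phase-locked loop (PLL) is a feedback circuit that makes a voltage-controlled oscillator (VCO) follow the phase of a reference signal. In the classical analog loop the two signals are multiplied, and the filtered product controls the VCO. If the filter contains one integrator, the loop is of type 2. A second-order loop of this type locks at every reference frequency, but after a large frequency jump it first slips cycles. The frequencies between which the reference can jump without causing a slip form the lock-in range. Its determination is known as the Gardner problem \cite{Gardner,Leonov2015}.

For square waves the phase detector (PD) characteristic is triangular, and the lock-in frequency is an elementary function of the loop parameters \cite{Huque2011,Aleksandrov2016a}. Kuznetsov et al.\ \cite{Kuznetsov2022} solved the problem for a one-parameter family of piecewise-linear characteristics. Their formula shows that the range can be enlarged by moving the peak of the triangle towards the unstable equilibrium. However, the characteristic of a multiplier cannot be chosen directly, because it is the cross-correlation of the two waveforms \cite{Leonov2012}. Such a correlation can be skewed, can be steeper than the triangle, and can have many peaks. This raises the question of how far the square-wave value can be improved by shaping the signals.

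We prove that at a fixed amplitude it cannot be improved, for any values of the loop parameters. The result concerns the baseband model with a Lipschitz characteristic that has zero mean and two zeros per period. No symmetry or monotonicity is assumed. We also find the optimal waveforms when the power is bounded, and, for duty factors with sum at least one, when the amplitude and the mean absolute value are bounded together. The main step is a sharp pointwise inequality between a cross-correlation and its primitive.

\section{Mathematical Model and Stability Analysis}

Let the reference and the VCO signals be $f_1(\theta_{\rm ref}(t))$ and $f_2(\theta_{\rm vco}(t))$, where the waveforms $f_1,f_2$ are real, $2\pi$-periodic and square integrable over a period. Write $\av{f}=\frac1{2\pi}\int_0^{2\pi}f(s)\,ds$. The characteristic of the multiplier is \cite{Leonov2012}
\begin{equation}\label{eq:v}
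v(\theta)=\av{f_1(\cdot+\theta)\,f_2},
\end{equation}
where $\theta=\theta_{\rm ref}-\theta_{\rm vco}$ is the phase error. With the loop filter $F(s)=\frac{1+s\tau_2}{s\tau_1}$, the baseband model is
\begin{equation}\label{eq:model}
\dot x=v(\theta),\qquad
\dot\theta=\omega_e^{\rm free}-\frac{\Kv}{\tau_1}\big(x+\tau_2v(\theta)\big).
\end{equation}
Here $x$ is the filter state and $\omega_e^{\rm free}$ is the difference between the reference frequency and the free-running frequency of the VCO. Throughout the paper, $\Kv,\tau_1,\tau_2$ are arbitrary positive numbers.

Multiply time by $\sqrt{\Kv/\tau_1}$ and put
\[
u=\sqrt{\frac{\tau_1}{\Kv}}\,\omega_e^{\rm free}-\sqrt{\frac{\Kv}{\tau_1}}\,x,
\qquad a=\tau_2\sqrt{\frac{\Kv}{\tau_1}}.
\]
Then \eqref{eq:model} becomes
\begin{equation}\label{eq:norm}
\dot\theta=u-av(\theta),\qquad \dot u=-v(\theta).
\end{equation}

\subsection{Admissible waveforms}

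\begin{definition}
A $2\pi$-periodic characteristic $v$ is \emph{admissible} if it is Lipschitz, has zero mean and has exactly two zeros per period. A pair of waveforms is admissible if its characteristic \eqref{eq:v} is.
\end{definition}

The Lipschitz condition holds whenever one waveform is bounded and the other has bounded variation. The condition on zeros excludes false locked states. Zero mean is necessary for global stability.\footnote{If $\av{v}<0$, say, then for large $u$ one turn of $\theta$ changes $u$ by $-2\pi\av{v}/u+O(u^{-2})>0$, so the loop never locks from such a state.} After a shift of the phase we may assume, as we do from now on, that for some $L\in(0,2\pi)$
\[
v>0\ \text{ on }(0,L),\qquad v<0\ \text{ on }(L-2\pi,0).
\]

\subsection{Global stability analysis}

The standard Lyapunov argument (see, e.g., \cite{Kuznetsov2022}) applies to every admissible characteristic. The function
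\begin{equation}\label{eq:V}
V(\theta,u)=\frac{u^2}{2}+\int_0^\theta v(s)\,ds
\end{equation}
is $2\pi$-periodic in $\theta$, has compact sublevel sets on the phase cylinder, and satisfies $\dot V=-av(\theta)^2$. The only trajectories on the cylinder along which $\dot V\equiv0$ are the equilibria $(\theta,u)=(0,0)$ and $(L,0)$. By the invariance principle, every trajectory tends to one of them. Since \eqref{eq:norm} does not contain $\omega_e^{\rm free}$, the pull-in range is infinite.

The first equilibrium is the strict minimum of $V$ and is asymptotically stable. The second one is unstable, because $V$ takes smaller values arbitrarily close to it.

\section{The largest lock-in range of second-order type 2 PLL with a multiplier PD}

\begin{definition}[\cite{Leonov2015,Kuznetsov2022}]
The \emph{lock-in range} is the largest interval $|\omega_e^{\rm free}|\in[0,\omega_l)$ within the pull-in range with the following property. If the loop rests at a stable equilibrium and $\omega_e^{\rm free}$ jumps at $t=0$ within this range, then $\sup_{t>0}|\theta(t)-\theta(0)|<2\pi$. The number $\omega_l$ is the \emph{lock-in frequency}.
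\end{definition}

By a square wave we mean a shift of $\sign\cos s$. Two square waves produce the triangular characteristic of height $1$ and slope $2/\pi$. By \cite[Theorem~1]{Kuznetsov2022}, its lock-in frequency is
\begin{equation}\label{eq:sq}
\omega_{\rm sq}=\frac{a\sqrt\pi}{2\tau_2}\cdot
\begin{cases}
\big(\frac{c+b}{c-b}\big)^{\frac{a}{2b}}, & a^2>2\pi,\\[2pt]
\exp\frac1{\sqrt2}, & a^2=2\pi,\\[2pt]
\exp\big(\frac ab\arctan\frac bc\big), & a^2<2\pi,
\end{cases}
\end{equation}
where $b=\sqrt{|a^2-2\pi|}$ and $c=\sqrt{a^2+2\pi}$.

The signals below have unit amplitude or unit power. Other levels only rescale $\Kv$. Waveforms that agree almost everywhere are identified.

\begin{theorem}\label{th:amp}
Let $f_1,f_2$ be an admissible pair with $|f_1|,|f_2|\le1$. Then $\omega_l\le\omega_{\rm sq}$, with equality if and only if both waveforms are square waves. Moreover, for $j=1,2$,
\begin{equation}\label{eq:amp}
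\omega_l^2\le\omega_{\rm sq}^2-\frac{\Kv}{256\,\tau_1}\,\min_{q}\av{|f_j-q|}^2,
\end{equation}
where the minimum is taken over all square waves $q$.
\end{theorem}

\begin{theorem}\label{th:power}
Let $f_1,f_2$ be an admissible pair with $\av{f_1^2},\av{f_2^2}\le1$, and let $\omega_{\sin}$ be the lock-in frequency for $v(\theta)=\sin\theta$. Then $\omega_l\le\omega_{\sin}$, with equality if and only if both waveforms are shifts of $\sqrt2\sin s$. Moreover, for $j=1,2$,
\begin{equation}\label{eq:power}
\omega_l^2\le\omega_{\sin}^2-\frac{\Kv}{8\tau_1}\,\min_{s_0}\av{\big(f_j-\sqrt2\sin(\cdot+s_0)\big)^2}.
\end{equation}
\end{theorem}

Signals with dead time or with edges of finite slope have mean absolute value smaller than their amplitude. The next theorem gives the least loss compatible with prescribed mean absolute values. For a duty factor $0<D\le1$, define the three-level wave
\[
q_D(s)=\begin{cases}\sign\cos s, & \operatorname{dist}(s,\pi\mathbb Z)<\pi D/2,\\ 0 &\text{otherwise.}\end{cases}
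\]

\begin{theorem}\label{th:duty}
Let $D_1,D_2\in(0,1]$ and $D_1+D_2\ge1$. Among admissible pairs with $|f_j|\le1$ and $\av{|f_j|}\le D_j$, $j=1,2$, the lock-in frequency is largest for $f_j=q_{D_j}$. The characteristic $v_D$ of this pair is odd, satisfies $v_D(\pi-\theta)=v_D(\theta)$, and for $0\le\theta\le\pi/2$ equals
\begin{equation}\label{eq:vD}
v_D(\theta)=\min\Big\{\frac\theta\pi,\frac{D_1+D_2-1}{2}\Big\}
+\min\Big\{\frac\theta\pi,\frac{1-|D_1-D_2|}{2}\Big\}.
\end{equation}
\end{theorem}

Theorem~\ref{th:amp} rests on the following inequality, which needs no assumption on the zeros of $v$.

\begin{proposition}\label{prop}
If $|f_1|,|f_2|\le1$ and the characteristic \eqref{eq:v} has zero mean, then it has a primitive $P$ such that
\begin{equation}\label{eq:key}
v(\theta)^2+\frac4\pi\,|P(\theta)|\le1\qquad\text{for all }\theta.
\end{equation}
For square waves, \eqref{eq:key} is an identity.
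\end{proposition}

\begin{proof}[Proof of Theorems~\ref{th:amp}--\ref{th:duty} and Proposition~\ref{prop}]
See Appendix~\ref{app}. It is shown there that $\omega_l$ depends on $v$ only through the closed curve $(P(\theta),v(\theta))$, and that under each constraint the curve of the optimal pair encloses all the others.
\end{proof}

\begin{remark}
Theorem~\ref{th:amp} does not follow from a pointwise comparison of characteristics. The waveforms $f_1=\frac56\sin s+\frac16\sin25s$ and $f_2=\frac56\cos s+\frac16\cos25s$ are bounded by $1$ and give
\[
v(\theta)=\tfrac1{72}\big(25\sin\theta+\sin25\theta\big).
\]
This characteristic is admissible, since $|\sin25\theta|<25\sin\theta$ on $(0,\pi)$. It lies above the triangle for small $\theta>0$, since $v'(0)=\frac{25}{36}>\frac2\pi$.
\end{remark}

\begin{remark}
Inequality \eqref{eq:key} describes a convex centrally symmetric set in the $(P,v)$-plane. Hence it also holds for $v=\sum_j\lambda_jv_j$, if $\sum_j|\lambda_j|\le1$ and each $v_j$ is as in Proposition~\ref{prop}. By \eqref{eq:compare} below, the bound $\omega_l\le\omega_{\rm sq}$ therefore extends to detectors that average several such multipliers, provided that $v$ is admissible.
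\end{remark}

\section{Conclusions}

For model \eqref{eq:model}, no admissible pair of waveforms of unit amplitude has a larger lock-in frequency than \eqref{eq:sq}. For the parameters $\tau_1=0.0633$, $\tau_2=0.0225$, $\Kv=250$ used in \cite{Kuznetsov2022}, this bound is $\omega_{\rm sq}\approx85.27$. The piecewise-linear characteristics of that paper have height $1$ and slope $k>1/\pi$ at the origin. They give $\omega_l\approx86.5$ for $k=1/2$ and $\omega_l\approx92.3$ in the limit $k\to1/\pi$. Over all admissible characteristics with $|v|\le1$, the supremum of $\omega_l$ is $\frac{a}{2\tau_2}(a+\sqrt{2\pi})\approx123.2$.\footnote{In the notation of Appendix~\ref{app}, $Y(g)=a+\sqrt{2\ell}$ for $g\equiv1$ on an interval of length $\ell$. If $|v|\le1$, then $|I|\le\min\{L,2\pi-L\}\le\pi$. For an odd trapezoid of height $1$ with steep sides, $g_\pm=1$ on an interval of length close to $\pi$. Lemmas~\ref{lem:Y} and~\ref{lem:comp} give both the bound and its sharpness.} By Theorem~\ref{th:amp}, none of these gains is available to a multiplier with signals of unit amplitude. Note also that all the characteristics of \cite{Kuznetsov2022} have the same distribution of values, so this distribution alone cannot yield the theorem.

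In the earlier work on the Gardner problem known to us, the characteristic is given in advance. Exact values for piecewise-linear characteristics were found in \cite{Huque2011,Aleksandrov2016a,Kuznetsov2022}. Estimates and numerical values of $\omega_{\sin}$ can be found in \cite{Huque2013,Aleksandrov2016b,Kuznetsov2017}; see also \cite{Kuznetsov2023}. Optimal signals for tracking loops have been studied with the error in noise as the criterion \cite{Stiffler,Layland,Kosbar}. The closest optimization problem is that of the locking range of an injection-locked oscillator \cite{Harada,Tanaka,Hong}. There the model is of the first order, one factor of the correlation is fixed by the oscillator, and only the extreme values of $v$ matter. In the second-order loop, $\omega_l$ is determined by a separatrix and depends on the whole characteristic.

The tools have classical origins. Taking $P$ as the independent variable is the Filippov transformation of a Li\'enard system \cite{Filippov}. For functions with $|v'|\le2/\pi$, inequality \eqref{eq:key} is a case of Kolmogorov's comparison theorem, and Lemma~\ref{lem:wave} with $\alpha=0$ and $D=1$ is a known inequality of Favard type (see \cite{Korneichuk}). A correlation of bounded waveforms need not satisfy this bound on $v'$. If both waveforms have zero mean and take the values $\pm1$, their primitives trace a closed curve with two perpendicular directions of motion. The total lengths in these directions are $\sqrt2\pi(1\pm v)$ and the signed area is $2\pi P$, so \eqref{eq:key} is then a rectilinear isoperimetric inequality (cf.\ \cite{Busemann}). The proof of Theorem~\ref{th:power} similarly parallels Hurwitz's proof of the Euclidean one \cite{Hurwitz}.

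We have not determined whether square waves also maximize the conservative lock-in frequency of \cite{Kuznetsov2022}, for which the loop may start at the unstable equilibrium. Filters of higher order are not covered either.

\appendix
\section{Proof of Theorems~\ref{th:amp}--\ref{th:duty} and Proposition~\ref{prop}}\label{app}

We first express $\omega_l$ through the curve $(P,v)$ and prove a comparison principle. Then we prove an inequality for one waveform and treat the three constraints in turn.

\medskip\noindent\textbf{The lock-in frequency in the variable $P$.}
For a continuous function $g\ge0$ on an interval $I=[p_0,p_1]$, consider the $C^1$ solutions, defined on the whole of $I$, of
\begin{equation}\label{eq:ode}
\frac{du}{dp}=-\frac1{u-ag(p)},\qquad u>ag(p).
\end{equation}
They exist when $u(p_0)$ is large. Let $Y(g)$ be the infimum of $u(p_0)$ over these solutions.

Let $v$ be admissible and let $P$ be any primitive of $v$. Since $\av{v}=0$, the function $P$ maps each of the intervals $[0,L]$ and $[L-2\pi,0]$ homeomorphically onto $I=[P(0),P(L)]$. Define $g_+$ and $g_-$ on $I$ by
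\[
g_+(P(\theta))=v(\theta)\quad(0\le\theta\le L),\qquad
g_-(P(\theta))=-v(\theta)\quad(L-2\pi\le\theta\le0).
\]

\begin{lemma}\label{lem:Y}
$\displaystyle\omega_l=\frac12\sqrt{\frac{\Kv}{\tau_1}}\,\min\{Y(g_+),Y(g_-)\}$.
\end{lemma}

\begin{proof}
A frequency jump $\Delta\omega$ applied at the stable equilibrium puts system \eqref{eq:norm} into the state $(0,u_0)$ with $u_0=\sqrt{\tau_1/\Kv}\,\Delta\omega$.

If $u(p)$ solves \eqref{eq:ode} for $g_+$, then the graph of $u(P(\theta))$, $0\le\theta\le L$, is an arc of a trajectory along which $\dot\theta>0$. It starts at $(0,u(p_0))$ and arrives at $\theta=L$ with $u>0$. On $[L,2\pi]$ we have $v\le0$, so $u$ does not decrease and $\dot\theta\ge u$. Thus $\theta$ reaches $2\pi$, and a cycle is slipped.

Conversely, suppose that the trajectory from $(0,u_0)$ reaches $\theta=L$, for the first time at $t=T$. Let $t_1<T$ be the last moment before $T$ at which $\theta=0$. Since \eqref{eq:V} does not increase, $|u(t_1)|\le|u_0|$. We claim that $\dot\theta>0$ on $[t_1,T]$. At both ends $\dot\theta=u\ge0$, and $u\ne0$ because the trajectory is not an equilibrium. On $(t_1,T)$ the function $u$ decreases. So if $\dot\theta(t_0)\le0$ at an interior point and $\theta_0=\theta(t_0)$, then
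\[
\dot\theta\le a\big(v(\theta_0)-v(\theta)\big)\le C|\theta-\theta_0|\quad\text{on }[t_0,T]
\]
with a constant $C$. Gronwall's inequality gives $\theta(T)\le\theta_0<L$, a contradiction. Hence $u$, as a function of $p=P(\theta)$ along this arc, solves \eqref{eq:ode} for $g_+$. Therefore $|u_0|\ge Y(g_+)$.

The substitution $(\theta,u)\to(-\theta,-u)$ gives the same statements for $g_-$ and the line $\theta=L-2\pi$. Consequently, if $|u_0|<\min Y(g_\pm)$, then $\theta$ stays in $(L-2\pi,L)$ and no cycle is slipped. Slips do occur for values of $|u_0|$ arbitrarily close to $\min Y(g_\pm)$. It remains to note that the jumps within the range $|\omega_e^{\rm free}|<\omega$ fill the interval $(-2\omega,2\omega)$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $g$ and $g_*$ be continuous and nonnegative on $I=[p_0,p_1]$ and $I_*=[p_0^*,p_1^*]$, respectively. If $I\subset I_*$ and $g\le g_*$ on $I$, then
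\[
Y(g)^2\le Y(g_*)^2-2(p_0-p_0^*).
\]
\end{lemma}

\begin{proof}
Let $u_*$ solve \eqref{eq:ode} for $g_*$ on $I_*$, and let $u$ be the local solution for $g$ with $u(p_0)=u_*(p_0)$. Then
\[
(u-u_*)'=\frac{(u-u_*)+a(g_*-g)}{(u-ag)(u_*-ag_*)}.
\]
This is a linear equation for $u-u_*$ with a nonnegative free term, so $u\ge u_*$ as long as $u$ exists. Hence $u-ag\ge\min(u_*-ag_*)>0$, and $u$ extends to all of $I$. Also $(u_*^2)'=-2u_*/(u_*-ag_*)\le-2$. Therefore
\[
Y(g)^2\le u_*(p_0)^2\le u_*(p_0^*)^2-2(p_0-p_0^*).
\]
Take the infimum over $u_*$.
\end{proof}

We use the two lemmas as follows. Let $v_*$ be an odd admissible characteristic with a primitive $P_*$ and lock-in frequency $\omega_*$. Its functions $g_+$ and $g_-$ coincide; denote them by $g_*$. The curve $(P_*,v_*)$ bounds the region
\[
\mathcal R_*=\{(p,w):\ P_*(0)\le p\le P_*(\pi),\ |w|\le g_*(p)\}.
\]
If an admissible $v$ has a primitive $P$ with $(P(\theta),v(\theta))\in\mathcal R_*$ for all $\theta$, then
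\begin{equation}\label{eq:compare}
\omega_l^2\le\omega_*^2-\frac{\Kv}{2\tau_1}\,\eta,\qquad\text{where }\eta=P(0)-P_*(0)\ge0.
\end{equation}

\medskip\noindent\textbf{An inequality for one waveform.}
Since $\av{f_1}\av{f_2}=\av{v}=0$, one of the waveforms has zero mean. Replacing $(f_1(s),f_2(s))$ by $(f_2(-s),f_1(-s))$ leaves $v$ unchanged, and our statements are symmetric under this replacement. So assume that $\av{f_1}=0$. Let $z$ be the periodic primitive of $f_1$ whose maximum and minimum are opposite numbers, $M$ and $-M$. Then $P(\theta)=\av{z(\cdot+\theta)f_2}$ is a primitive of $v$, and for every $\alpha$
\begin{equation}\label{eq:Pv}
P(\theta)\pm\alpha v(\theta)=\av{(z\pm\alpha z')(\cdot+\theta)\,f_2}.
\end{equation}
During a period $z$ goes from $-M$ to $M$ and back. Thus, for every continuous $h\ge0$ on $[-M,M]$,
\begin{equation}\label{eq:cross}
\int_0^{2\pi}|z'|\,h(z)\,ds\ge2\int_{-M}^Mh(r)\,dr.
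\end{equation}

\begin{lemma}\label{lem:wave}
Let $|f_1|\le1$, $\av{f_1}=0$ and $\av{|f_1|}\le D\le1$. Let $Z$ be the odd primitive of $q_D$. Then for every even convex function $\Psi$ and every $\alpha\ge0$,
\[
\av{\Psi(z\pm\alpha z')}\le\av{\Psi(Z+\alpha Z')}.
\]
\end{lemma}

\begin{proof}
Put $m=\pi D/2$ and $\bar\Psi(r)=\frac12\big(\Psi(r+\alpha)+\Psi(r-\alpha)\big)$. Both $\Psi$ and $\bar\Psi$ are even and nondecreasing on $[0,\infty)$, and $\Psi\le\bar\Psi$. The function $Z$ rises from $-m$ to $m$ and falls back at unit speed, and it equals $\pm m$ during the rest of the period. Hence
\begin{equation}\label{eq:Z}
2\pi\av{\Psi(Z+\alpha Z')}=4\int_0^m\bar\Psi\,dr+(2\pi-4m)\Psi(m).
\end{equation}

The number $z\pm\alpha z'$ is a convex combination of $z$, $z\pm\alpha$ and $z\mp\alpha$ with the weights $1-|z'|$, $\frac12(|z'|+z')$ and $\frac12(|z'|-z')$. Therefore
\[
\Psi(z\pm\alpha z')\le(1-|z'|)\Psi(z)+|z'|\bar\Psi(z)
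\pm\frac{z'}2\big(\Psi(z+\alpha)-\Psi(z-\alpha)\big).
\]
The last term is the derivative of a periodic Lipschitz function, so its integral over a period vanishes.

Let $\ell=\frac14\int_0^{2\pi}|z'|\,ds$, so that $M\le\ell\le m$. Inequality \eqref{eq:cross} with $h=\bar\Psi(M)-\bar\Psi$ gives
\[
\int_0^{2\pi}|z'|\bar\Psi(z)\,ds\le4\int_0^M\bar\Psi\,dr+4(\ell-M)\bar\Psi(M)\le4\int_0^\ell\bar\Psi\,dr.
\]
Since $\Psi(z)\le\Psi(\ell)$, we obtain
\[
2\pi\av{\Psi(z\pm\alpha z')}\le4\int_0^\ell\bar\Psi\,dr+(2\pi-4\ell)\Psi(\ell).
\]
This does not exceed \eqref{eq:Z}, because $(m-\ell)\Psi(\ell)\le\int_\ell^m\bar\Psi\,dr$, $\Psi(\ell)\le\Psi(m)$ and $4m\le2\pi$.
\end{proof}

\medskip\noindent\textbf{Case of bounded amplitude.}
Apply Lemma~\ref{lem:wave} with $D=1$ and $\Psi(r)=|r|$, so that $\bar\Psi(r)=\max\{|r|,\alpha\}$. By \eqref{eq:Pv} and \eqref{eq:Z}, for $0\le\alpha\le\pi/2$ we have
\[
|P(\theta)|+\alpha|v(\theta)|\le\frac2\pi\int_0^{\pi/2}\max\{r,\alpha\}\,dr=\frac\pi4+\frac{\alpha^2}\pi.
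\]
Since $|v|\le1$, we may take $\alpha=\frac\pi2|v(\theta)|$, which gives \eqref{eq:key}. For the triangular characteristic, $v_*=2\theta/\pi$ and $P_*=\theta^2/\pi-\pi/4$ on $[-\pi/2,\pi/2]$, and both change sign under the shift by $\pi$. So \eqref{eq:key} is an identity in this case. Proposition~\ref{prop} is proved.

Inequality \eqref{eq:key} says that $(P,v)$ lies in the region $\mathcal R_*$ of the triangular characteristic. Thus \eqref{eq:compare} holds with $\omega_*=\omega_{\rm sq}$ and $\eta=\frac\pi4+\av{zf_2}$. In particular, $\omega_l\le\omega_{\rm sq}$. It remains to bound the distances to square waves in terms of $\eta$.

Put $\delta=\frac\pi2-M\ge0$. From $|z'|\le1$ and \eqref{eq:cross} with $h(r)=M-|r|$ we get $\av{|z|}\le M-M^2/\pi=\frac\pi4-\delta^2/\pi$. Also $|z|+zf_2=|z|\,|f_2+\sign z|$. Hence
\begin{equation}\label{eq:eta}
\eta\ge\frac{\delta^2}\pi+\av{|z|\,|f_2+\sign z|}.
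\end{equation}

A minimum point and a maximum point of $z$ divide the circle into two arcs, each of length at least $2M=\pi-2\delta$. Let $\sigma=1$ on the arc from the minimum to the maximum, and $\sigma=-1$ on the other one. Then $\int_0^{2\pi}|f_1-\sigma|\,ds=2\pi-4M=4\delta$. Moving one jump of $\sigma$ by at most $2\delta$, we obtain a square wave $q$ with $\int_0^{2\pi}|f_1-q|\,ds\le8\delta$. By \eqref{eq:eta},
\[
\av{|f_1-q|}\le4\sqrt{\eta/\pi}.
\]

Let $Q$ be the primitive of $q$ with range $[-\pi/2,\pi/2]$. The periodic function $z-Q$ has total variation at most $8\delta$ over a period, and it vanishes somewhere because $|z|\le\pi/2$. Thus $|z-Q|\le4\delta$. Fix $r>0$. Where $|Q|\ge4\delta+r$, we have $\sign z=\sign Q$ and $|z|\ge r$. The remaining set occupies a fraction at most $2(4\delta+r)/\pi$ of the period. So \eqref{eq:eta} gives
\[
\av{|f_2+\sign Q|}\le\inf_{r>0}\Big(\frac\eta r+\frac{4(4\delta+r)}\pi\Big)\le20\sqrt{\eta/\pi},
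\]
and $-\sign Q$ is a square wave.

For both waveforms, therefore, $\min_q\av{|f_j-q|}^2\le400\eta/\pi\le128\eta$. Substitution into \eqref{eq:compare} gives \eqref{eq:amp}, and with it the case of equality. Theorem~\ref{th:amp} is proved.

\medskip\noindent\textbf{Case of bounded power.}
Let $\gamma_{j,n}$ be the root mean square value of the $n$th harmonic of $f_j$, and put $\rho_n=\gamma_{1,n}\gamma_{2,n}$. By the Parseval identity and the Cauchy--Schwarz inequality, $\sum_{n\ge1}\rho_n\le1$. For suitable phases $\varphi_n$, the characteristic and its primitive with zero mean are
\[
v(\theta)=\sum_{n\ge1}\rho_n\sin(n\theta+\varphi_n),\qquad
P(\theta)=-\sum_{n\ge1}\frac{\rho_n}n\cos(n\theta+\varphi_n).
\]
By the triangle inequality, $(P,v)$ lies in the unit disc. This disc is the region $\mathcal R_*$ for $v_*=\sin\theta$ and $P_*=-\cos\theta$. So \eqref{eq:compare} holds with $\omega_*=\omega_{\sin}$ and
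\[
\eta=1+P(0)\ge1-\rho_1-\frac{1-\rho_1}2=\frac{1-\rho_1}2.
\]
The minimum in \eqref{eq:power} equals $\av{f_j^2}+1-2\gamma_{j,1}\le2(1-\rho_1)\le4\eta$. This proves \eqref{eq:power}. Two shifts of $\sqrt2\sin s$ produce a shift of $\sin\theta$, so the bound is attained. Theorem~\ref{th:power} is proved.

\medskip\noindent\textbf{Case of bounded amplitude and mean absolute value.}
Put $m_j=\pi D_j/2$. Two pulses of half-widths $m_1,m_2$ whose centres are at a distance $r\in[0,\pi]$ overlap by $T(r)=\min\{2m_1,2m_2,(m_1+m_2-r)_+\}$, where $r_+=\max\{r,0\}$. Hence, for $0\le\theta\le\pi/2$,
\[
v_D(\theta):=\av{q_{D_1}(\cdot+\theta-\tfrac\pi2)\,q_{D_2}}
=\frac1\pi\Big(T\big(\tfrac\pi2-\theta\big)-T\big(\tfrac\pi2+\theta\big)\Big),
\]
which is \eqref{eq:vD}. The stated symmetries hold because $q_D$ is even and $q_D(s+\pi)=-q_D(s)$. In particular, $v_D$ is positive and concave on $(0,\pi)$, and it is admissible.

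Let $Z$ be the odd primitive of $q_{D_1}$. Take $v_*=v_D$ and $P_*(\theta)=\av{Z(\cdot+\theta-\frac\pi2)\,q_{D_2}}$. Both functions change sign under the shift by $\pi$, so $\mathcal R_*$ is symmetric about both coordinate axes. It is convex, because $g_*'(P_*(\theta))=(\ln v_D)'(\theta)$ does not increase on $(0,\pi)$. To prove that $(P,v)\in\mathcal R_*$, with $P$ as in \eqref{eq:Pv}, it therefore suffices to show that
\begin{equation}\label{eq:support}
|P(\theta)|+\alpha|v(\theta)|\le\max_{\vartheta}\big(P_*(\vartheta)+\alpha v_*(\vartheta)\big)
\qquad\text{for all }\alpha\ge0.
\end{equation}

Fix $\alpha$ and put $G=Z+\alpha Z'$ and $\beta=\min\{\alpha,m_1\}$. Then $G(s+\pi)=-G(s)$, and on the half-period $(-\beta,\pi-\beta)$
\[
G(s)=\begin{cases}
s+\alpha, & -\beta<s<m_1,\\
m_1, & m_1<s<\pi-m_1,\\
\pi-s-\alpha, & \pi-m_1<s<\pi-\beta.
\end{cases}
\]
There $G$ is nonnegative, first increasing and then nonincreasing. So this half-period contains an interval $J$ of length $\pi D_2$ such that, for some $\lambda\ge0$, we have $G\ge\lambda$ on $J$ and $G\le\lambda$ on the rest of the half-period. Let $q$ be the shift of $q_{D_2}$ that equals $1$ on $J$. By \eqref{eq:Pv} and Lemma~\ref{lem:wave} with $\Psi(r)=(|r|-\lambda)_+$,
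\begin{align*}
|P(\theta)\pm\alpha v(\theta)|
&\le\lambda\av{|f_2|}+\av{(|z\pm\alpha z'|-\lambda)_+}\\
&\le\lambda D_2+\av{(|G|-\lambda)_+}=\av{Gq}.
\end{align*}
The last quantity equals $P_*(\vartheta)+\alpha v_*(\vartheta)$ for some $\vartheta$, which proves \eqref{eq:support}. Now \eqref{eq:compare} gives $\omega_l\le\omega_*$. The pair $q_{D_1},q_{D_2}$ satisfies the constraints and attains this value. Theorem~\ref{th:duty} is proved.\qed

\end{document}
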